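# Optimal Embeddings for Pure Exploration in Kernel and Neural Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

Zhu et al. (2021) solve nonlinear pure exploration problems by embedding the arms in $\mathbb R^d$ and running a linear bandit algorithm, which amplifies the induced misspecification by $\sqrt d$. We ask which embedding is best and how much this reduction must lose. In an RKHS, spectral truncation can be polynomially suboptimal. In contrast, $d$ independent Gaussian process sample paths cancel the amplification and make their algorithm minimax optimal, up to logarithmic factors, for every kernel and finite arm set. For networks with an $\ell_p$-bounded output layer, the best embedding leaves a worst-case amplification of $d^{|1/2-1/p|}$, up to logarithmic factors. We remove this loss too, using random embeddings whose misspecification vanishes on the pulled arms. Suppose $N\ge\epsilon^{-2}$ adaptive samples find an $\epsilon$-optimal arm in a convex symmetric reward class. Then one batch of ordinary least squares in dimension $\widetilde O(\epsilon^2N)$ finds an $O(\epsilon)$-optimal arm with $\widetilde O(N)$ samples.

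## 1 Introduction

In bandit pure exploration, a learner samples noisy rewards in order to find a nearly optimal arm. Linear rewards are well understood, so it is attractive to reduce other reward models to them. Zhu et al. [1] do this by approximating the rewards with a $d$-dimensional linear model of uniform error $\widetilde\gamma$. Their algorithm reaches accuracy $\epsilon$ with $\widetilde O(d/\epsilon^2)$ samples, provided that $\sqrt d\,\widetilde\gamma\lesssim\epsilon$.

With polynomially many samples, the factor $\sqrt d$ is essentially unavoidable when the features are imposed on the learner [2]. In [1], however, the learner chooses the features, and in each application they come from spectral truncation. This raises a question: *if the embedding is chosen as well as possible, is the reduction as good as an arbitrary algorithm?*

We answer it in two parts. Under the condition $\sqrt d\,\widetilde\gamma\lesssim\epsilon$, the answer is yes for Hilbert balls and no for $\ell_p$ balls with $p\ne2$, and we find the exact exponent of the loss. If the embedding may also control where its errors occur, the answer is yes for every convex symmetric class.

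### 1.1 Contribution and Outline

- In Section 3, we construct *anchored* embeddings, on which least squares does not amplify misspecification. They are minimax optimal for every convex symmetric class, up to logarithmic factors and a constant in the accuracy. With $n=\epsilon^2N$ and $K$ arms, their dimension is at most $n\min\{n,\log K\}$ up to logarithms of $1/\epsilon$. We prove a nearly matching lower bound.
- In Section 4, we show that Gaussian process sample paths are a nearly optimal embedding for every kernel. We also show that Mercer truncation is not, which corrects a rate stated in [1].
- In Section 5, we determine the best effective dimension, in the sense of [1], for networks with $\ell_p$-bounded output weights. Section 6 lists open problems.

### 1.2 Related Work

Kernel bandits have been reduced to misspecified linear bandits through eigenfunctions [1] and greedy interpolation bases [3]. Nearly optimal rates are attained by regularized kernel estimators [4], and Ma and Scarlett [5] prove a nearly matching regret lower bound for general kernels. The rates in Section 4 are therefore known. What is new is that a black-box reduction attains them. Maran and Szepesvári [6] reduce the amplification of a given misspecification for certain kernels, whereas we choose the features.

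For general classes, Chen et al. [7] and Hanneke and Wang [8] lower bound the sample complexity by the logarithm of a fractional covering number. For convex symmetric classes, Theorem 2 improves this bound by a factor $\epsilon^{-2}/\log(1/\epsilon)$. Chen et al. also characterize the complexity of convex classes up to a factor of roughly that logarithm, using a sequential algorithm. Under symmetry, we show that one batch of least squares suffices. The two-stage strategy in Theorem 3 adapts an idea of Maiti, Xu and Jamieson [9]. For noiseless recovery and optimization, see [10, 11].

Our proofs use several classical ideas. Lemma 1 combines a standard change of measure with the duality behind Donoho's linear estimators [12]. Algorithm 1 uses repeated control variates, which go back to Halton [13]. The $\sqrt d$ gain of random subspaces originates with Kashin [14], and Lemma 3 is a localized version of the estimates in [15, 16]. Steinwart [17] discusses the resulting gap between widths of an RKHS. Lemma 4 is related to the interpolation results of Pisier [18].

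## 2 Problem setting

Let $\mathcal X$ be a set of $K$ arms. Pulling $x$ returns $h(x)$ plus independent $1$-sub-Gaussian noise. The reward function $h$ lies in a known class $\mathcal F\subseteq[-1,1]^{\mathcal X}$. We assume that $\mathcal F$ is a *norm ball*, meaning that it is nonempty, closed, convex and satisfies $\mathcal F=-\mathcal F$.

Fix $\epsilon\in(0,1/2]$, and let $\mathcal S_h=\{x:h(x)\ge\max h-\epsilon\}$ be the set of $\epsilon$-optimal arms. Let $N^\star(\epsilon)$ be the least budget with which some adaptive, randomized algorithm outputs an arm of $\mathcal S_h$ with probability at least $3/4$, for every $h\in\mathcal F$, under standard Gaussian noise. Define
$$N=\max\{N^\star(\epsilon),\lceil\epsilon^{-2}\rceil\},\qquad n=n(\epsilon)=\epsilon^2N,\qquad J=\lceil\log_2(1/\epsilon)\rceil .$$
A lossless reduction should have dimension about $n$.

**Notations.** Let $\Lambda_{\mathcal X}$ be the set of distributions on $\mathcal X$. For $\lambda\in\Lambda_{\mathcal X}$, we write $\langle\cdot,\cdot\rangle_\lambda$ and $\|\cdot\|_\lambda$ for the inner product and norm of $L_2(\lambda)$. The logarithm of the fractional covering number [7] is
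$$\ell=\min_{\pi\in\Lambda_{\mathcal X}}\max_{h\in\mathcal F}\log\frac1{\pi(\mathcal S_h)}\le\log K .$$
Constants $c,C$ are absolute unless stated otherwise. The notation $\widetilde O$ hides logarithmic factors, including those in $K$.

For an embedding $\psi:\mathcal X\to\mathbb R^d$ whose range spans $\mathbb R^d$, put $A_\psi(\lambda)=\sum_x\lambda_x\psi(x)\psi(x)^\top$. For a fixed $\zeta\in(0,1/4]$, the quantities of [1] are
$$\widetilde\gamma(\psi)=\max_{h\in\mathcal F}\min_{\theta}\|h-\langle\psi,\theta\rangle\|_\infty,\qquad g(\psi)=(1+\zeta)\inf_\lambda\max_{x,x'}\|\psi(x)-\psi(x')\|^2_{A_\psi(\lambda)^{-1}},$$
and $\gamma(\psi)=(16+8\sqrt{g(\psi)})\,\widetilde\gamma(\psi)$. An embedding that does not span is first restricted to its span. Appendix A shows that
$$8\sqrt d\,\widetilde\gamma(\psi)\le\gamma(\psi)\le34\sqrt d\,\widetilde\gamma(\psi).\tag{1}$$
If $\gamma(\psi)\le\epsilon$, the elimination algorithm of [1, Theorem 1 and Appendix C] finds an $\epsilon$-optimal arm with $\widetilde O(d/\epsilon^2)$ samples. We write $d^\star_{\rm eff}(\epsilon)$ for the least dimension of such an embedding.

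## 3 Bandit pure exploration with anchored embedding

Least squares can only amplify errors at the arms it observes. We therefore seek embeddings that are exact at those arms.

**Definition 1.** An embedding $\psi:\mathcal X\to\mathbb R^d$ is *anchored* at arms $z_1,\dots,z_d$ if $\psi(z_k)=e_k$ for every $k$. The reward vector of $h$ is $\theta_h=(h(z_k))_{k\le d}$, and its misspecification is $\eta_h=h-\langle\psi,\theta_h\rangle$.

The function $\eta_h$ vanishes at the anchors. We need about $n$ anchors that make $\eta_h$ small at all other arms and keep predictions stable under noise. The construction starts from the following objects, which depend only on $\mathcal F$ and $\epsilon$.

**Lemma 1.** Let $\tau=64n$, and let $\pi$ attain the minimum defining $\ell$. There are $\lambda\in\Lambda_{\mathcal X}$, functions $w_x:\mathcal X\to\mathbb R$ with $\|w_x\|_\lambda^2\le\tau$, and distributions $\nu_x\le e^\ell\pi$ with the following properties. Put
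$$(Wf)(x)=\sum_z\lambda_zw_x(z)f(z),\qquad (Qf)(x)=\sum_z\nu_x(z)f(z).$$
Then every $h\in\mathcal F$ satisfies:

1. If $\|h\|_\lambda\le1/(4\sqrt N)$, then $\|h\|_\infty\le2\epsilon$.
2. $\|h-Wh\|_\infty\le2\epsilon$.
3. $\|h-Qh\|_\infty\le\epsilon$.

### 3.1 Algorithm and analysis

Replacing $W$ by one Monte Carlo average would take about $n/\epsilon^2$ anchors. Algorithm 1 instead uses $J$ small batches, each correcting the error left by the earlier ones. Every step is linear in $h$, so the corrections can be applied to the features before any reward is seen. Operators act on vector-valued functions coordinatewise.

> **Algorithm 1: Least Squares with an Anchored Embedding**
>
> **Input:** Accuracy $\epsilon$, confidence $\delta\in(0,1)$, and the objects of Lemma 1.
>
> 1. Set $r=\ell+1+\log(4/\delta)$, $m=\lceil768\tau r\rceil$, $\bar d=Jm$ and $t=\lceil2\epsilon^{-2}\log(8\bar d/\delta)\rceil$.
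> 2. Set $\bar w_x=w_x\mathbf 1\{|w_x|\le8\tau\}$ and $v_0=0$. Let $(e_{ji})$ be the standard basis of $\mathbb R^{J\times m}$.
> 3. For $j=1,\dots,J$, draw $Z_{j1},\dots,Z_{jm}$ independently from $\lambda$, and set
> $$(\widehat W_jf)(x)=\frac1m\sum_{i}\bar w_x(Z_{ji})f(Z_{ji}),\qquad u_j(x)=\frac1m\sum_i\bar w_x(Z_{ji})e_{ji},$$
> $$v_j=(W-\widehat W_j)v_{j-1}+u_j .$$
> 4. Let $z_1,\dots,z_d$ be the distinct arms drawn, with multiplicities $c_1,\dots,c_d$. Set $\psi(z_k)=e_k$. For every other arm, set $\psi(x)_k=\sum_{(j,i):Z_{ji}=z_k}(Qv_J)(x)_{ji}$.
> 5. Pull each $z_k$ exactly $c_kt$ times. The least squares estimate $\widehat\theta$ is the vector of sample means.
>
> **Output:** An arm maximizing $\langle\psi(x),\widehat\theta\rangle$.

**Theorem 1.** For every norm ball, the embedding of Algorithm 1 has dimension at most
$$\bar d\le C\,n\,\big(\ell+\log(2/\delta)\big)\log(1/\epsilon).$$
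For every $h\in\mathcal F$, with probability at least $1-\delta$,
$$\|\eta_h\|_\infty\le12\epsilon\qquad\text{and}\qquad\|h-\langle\psi,\widehat\theta\rangle\|_\infty\le13\epsilon .$$
The output is then $26\epsilon$-optimal. The number of samples is $\bar d\,t=\widetilde O(N^\star(\epsilon)+\epsilon^{-2})$.

**Remark 1.** Both hypotheses on $\mathcal F$ are needed. Take a $K\times K$ Hadamard matrix whose first column, indexed by $x_0$, is all ones. Its rows and their negatives form a symmetric class with $N^\star=O(\log K)$. The convex class $\{h\in[-1,1]^{\mathcal X}:h(x_0)=1\}$ has $N^\star=0$. Both classes contain every row, so small misspecification requires dimension $\Omega(K)$ by (F4) in Appendix A.

### 3.2 Application to large arm sets

The bound $\ell\le\log K$ is weak when there are exponentially many arms. Our construction also bounds $\ell$ itself.

**Theorem 2.** For every norm ball, $\ell\le Cn\log(1/\epsilon)$. Hence, for constant $\delta$, the dimension in Theorem 1 is
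$$O\big(n\log(1/\epsilon)\cdot\min\{\log K,\ n\log(1/\epsilon)\}\big).$$

The general bound of [7, 8] is $\ell=O(N)=O(n/\epsilon^2)$. The logarithm in our bound on $\ell$ is necessary: a linear bandit on a fine grid of the unit circle has $n=O(1)$ and $\ell\ge\frac12\log(1/\epsilon)-O(1)$.

The next result applies to all embeddings, anchored or not.

**Theorem 3.** Let $R\ge1$, $\epsilon\le1/(8R)$ and $M,L\in\mathbb N$. There is a norm ball with
$$\log K\le\log M+C_RL,\qquad n(\epsilon)\le C_R\big(M\log(2M)+L\big),$$
where $C_R$ depends only on $R$, for which the following holds. Let $\psi:\mathcal X\to\mathbb R^d$ be random, with a law that does not depend on $h$. Suppose that for each $h\in\mathcal F$ we have $\min_\theta\|h-\langle\psi,\theta\rangle\|_\infty\le R\epsilon$ with probability at least $1/2$. Then $d\ge(ML-1)/5$.

For $M\ge2$ and $\log(2M)\le L\le M$, this gives $d\gtrsim n\log K/\log(2M)$. For $L=M$, it gives $d\gtrsim n^2/\log^2(2M)$. Both terms of the minimum in Theorem 2 are thus nearly tight.

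## 4 Optimal embeddings in RKHS

We now keep the algorithm of [1] and change only its features. Let $\mathcal F$ be the unit ball of the RKHS of a kernel $\mathcal K$, restricted to $\mathcal X$, with $\mathcal K(x,x)\le1$. Draw independent centered Gaussian processes $\Gamma_1,\Gamma_2,\dots$ with covariance $\mathcal K$, and set
$$\psi_d(x)=(\Gamma_1(x),\dots,\Gamma_d(x)).$$
These embeddings are nested and require neither eigenfunctions nor a design.

**Theorem 4.** Each of the following holds with probability at least $1-e^{-d/10}$.

1. For any kernel and any $d\ge2^{13}n(\epsilon)$, we have $\widetilde\gamma(\psi_d)\le32\epsilon\sqrt{\log(2K)/d}$, and hence $\gamma(\psi_d)\le C\epsilon\sqrt{\log(2K)}$.
2. Suppose the Mercer eigenvalues satisfy $\mu_j=O(j^{-\beta})$ with $\beta>1$, and the eigenfunctions are uniformly bounded. Then $\gamma(\psi_d)=O\big(d^{(1-\beta)/2}\sqrt{\log(2K)}\big)$.

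The misspecification in part 1 is about $\sqrt d$ times smaller than the target accuracy, which cancels the amplification. Together with [1], this shows that for every kernel and arm set,
$$c\,d^\star_{\rm eff}\big(C\epsilon\sqrt{\log(2K)}\big)\le n(\epsilon)\le\widetilde O\big(d^\star_{\rm eff}(\epsilon)\big).$$
So the optimized effective dimension characterizes the minimax sample complexity. Eigenfunctions can miss the whole factor $\sqrt d$.

**Proposition 1.** For every $\beta>1$ and odd $K$, there is a kernel with $\mu_j\asymp j^{-\beta}$ and eigenfunctions bounded by $\sqrt2$ for which the following holds. For $1\le k\le K/6$, the embedding by the first $d=2k+1$ eigenfunctions has $\gamma\ge c_\beta\,d^{1-\beta/2}$.

**Remark 2.** Theorem 2 of [1] states $d_{\rm eff}(\epsilon)=O(\epsilon^{-2/(2\beta-3)})$ for spectral truncation. Its proof loses a square root when bounding the eigenvalue tail. With the square root restored, the bound is $O(\epsilon^{-2/(\beta-2)})$ for $\beta>2$. Proposition 1 shows that this is tight, and that no bound independent of $K$ holds for $\beta\le2$. Sample paths give $\widetilde O(\epsilon^{-2/(\beta-1)})$ for all $\beta>1$.

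## 5 Optimal embeddings for neural networks

Let $1\le p\le\infty$ and $1/p+1/q=1$. Let $\Phi(x)\in\mathbb R^D$ collect the hidden units of a network, with $\|\Phi(x)\|_q\le1$. The map $\Phi$ and the width $D$ are arbitrary. Bounding the output layer gives the *$\ell_p$ class*
$$\mathcal F=\{\langle\Phi(\cdot),\theta\rangle:\|\theta\|_p\le1\}.$$
The case $p=2$ includes networks linearized at initialization. For $p=1$, letting the units range over all hidden weights models networks with trained hidden layers.

**Theorem 5.** Let $\sigma=|1/2-1/p|$ and $a>0$.

1. Suppose an $\ell_p$ class satisfies $n(\epsilon)\le C_0\epsilon^{-1/a}$ for all $\epsilon$, and $a>\sigma$. Then $d^\star_{\rm eff}(\epsilon)=\widetilde O(\epsilon^{-1/(a-\sigma)})$, with constants depending on $a,p,C_0$.
2. For arbitrarily large $K$, there is an $\ell_p$ class with $n(\epsilon)\le C_a\epsilon^{-1/a}$ for all $\epsilon$, on which every embedding of dimension $d\le K/4$ has $\gamma\ge c_a\,d^{\sigma-a}$.

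The exponent in part 1 is therefore sharp. When $a\le\sigma$, the condition $\gamma\le\epsilon$ can force dimension $\Omega(K)$ even though the sample complexity does not depend on $K$. In all these cases, Algorithm 1 works in dimension $\widetilde O(\epsilon^{-1/a})$ with $\widetilde O(\epsilon^{-2-1/a})$ samples. It needs no tangent kernel assumption.

## 6 Conclusion

A learner who chooses the embedding need not pay the $\sqrt d$ amplification. Gaussian process features cancel it for kernels, and anchored features avoid it for every norm ball.

Three questions remain open. First, the inputs of Algorithm 1 are defined by optimization over $\mathcal F$, and we do not know when they can be computed efficiently. Second, we have not determined the best constant in place of $26$. Third, our guarantees are minimax, and it would be interesting to obtain instance-optimal ones by re-embedding the surviving arms.

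## A Supporting materials

We use the following standard facts, where $r\ge2$.

- **(F1)** (Khintchine–Kahane.) For Euclidean vectors $y_i$ and independent uniform signs $\varsigma_i$, $(\mathbb E\|\sum_i\varsigma_iy_i\|_2^r)^{1/r}\le\sqrt r\,(\sum_i\|y_i\|_2^2)^{1/2}$.
- **(F2)** An $s$-sub-Gaussian variable has $L_r$ norm at most $s\sqrt{2r}$.
- **(F3)** (Gordon [15].) Let $\Omega$ be a nonempty closed subset of the unit sphere in $\mathbb R^D$. Let $G\in\mathbb R^{d\times D}$ and $\xi\in\mathbb R^D$ have independent standard Gaussian entries. Then $\mathbb E\min_{y\in\Omega}\|Gy\|_2\ge\sqrt{d/2}-\mathbb E\max_{y\in\Omega}\langle\xi,y\rangle$.
- **(F4)** The rows of an $M\times M$ Hadamard matrix form an orthonormal basis of $L_2$ under the uniform distribution. Their squared $L_2$ distances to a $d$-dimensional subspace therefore average to $1-d/M$.

**Proof of (1).** The Kiefer–Wolfowitz theorem gives $g\le4(1+\zeta)d\le5d$. As in [1], a design has infinite value if some difference of features lies outside the range of $A=A_\psi(\lambda)$. This happens whenever $A$ is singular. Otherwise, for independent $x,x'\sim\lambda$,
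$$\mathbb E\|\psi(x)-\psi(x')\|_{A^{-1}}^2=2d-2\|\mathbb E\psi(x)\|_{A^{-1}}^2\ge2(d-1).$$
Thus $2(d-1)\le g\le5d$, which implies (1). ∎

## B Omitted proofs for Section 3

Fix an algorithm attaining $N^\star(\epsilon)$, padded so that it makes exactly $N$ pulls. We call it the optimal algorithm.

### B.1 Proof of Lemma 1

**Step 1: The design.** Run the optimal algorithm on the zero function. Let $\lambda'$ be its expected empirical distribution of pulls, let $\lambda''$ be the law of its output, and set $\lambda=(\lambda'+\lambda'')/2$.

Suppose $\|h\|_\lambda\le1/(4\sqrt N)$ and $\|h\|_\infty>2\epsilon$. By symmetry we may assume $\max h>2\epsilon$. The KL divergence from the run on $0$ to the run on $h$ is $N\|h\|^2_{\lambda'}/2\le1/16$. By Pinsker's inequality, their total variation distance is below $1/4$.

In the run on $h$, the output satisfies $h(x)>\epsilon$ with probability at least $3/4$. Hence $\lambda''(h>\epsilon)\ge1/2$, and $\|h\|_\lambda^2\ge\epsilon^2/4\ge1/(4N)$. This contradiction proves part 1.

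**Step 2: The weights.** Scale any $h\in\mathcal F$ down until part 1 applies. This gives
$$\|h\|_\infty\le2\epsilon\max\{1,4\sqrt N\|h\|_\lambda\}\le2\epsilon+\sqrt\tau\|h\|_\lambda .$$
By the minimax theorem, for each $x$,
$$\min_{\|w\|^2_\lambda\le\tau}\max_{h\in\mathcal F}\big[h(x)-\langle w,h\rangle_\lambda\big]=\max_{h\in\mathcal F}\big[h(x)-\sqrt\tau\|h\|_\lambda\big]\le2\epsilon .$$
Let $w_x$ be a minimizer. Symmetry makes the bound two-sided, which proves part 2.

**Step 3: The smoothing.** For each $h$, the distribution $\nu=\pi(\cdot\mid\mathcal S_h)$ satisfies $\nu\le e^\ell\pi$ and $h(x)-\mathbb E_\nu h\le\epsilon$. The set $\{\nu\in\Lambda_{\mathcal X}:\nu\le e^\ell\pi\}$ is convex and compact. The minimax theorem gives a single $\nu_x$ in it that works for every $h$. Symmetry then gives part 3. ∎

### B.2 Proof of Theorem 1

For a random function $f$ from $\mathcal X$ to a Euclidean space, write $[f]_r=\max_x(\mathbb E\|f(x)\|_2^r)^{1/r}$.

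**Lemma 2.** Let $r\ge2$ and $m\ge768\tau r$. Then $[u_j]_r\le1/(16\sqrt r)$. If $f$ is independent of $Z_{j1},\dots,Z_{jm}$, then
$$[(W-\widehat W_j)f]_r\le[f]_r/4 .$$

*Proof.* Fix $x$, write $Z_i=Z_{ji}$, and let $S=\sum_i\bar w_x(Z_i)^2$. The variable $Y=S/(8\tau)^2$ is a sum of independent $[0,1]$-valued variables, so $\mathbb Ee^Y\le e^{2\mathbb EY}$. Thus $\mathbb P(Y>2\mathbb EY+s)\le e^{-s}$, and $\|Y\|_{L_{r/2}}\le2\mathbb EY+r/2$. It follows that
$$\|S\|_{L_{r/2}}\le2m\tau+32\tau^2r\le3m\tau .$$
Since $\|u_j(x)\|_2=\sqrt S/m$, we get $[u_j]_r\le\sqrt{3\tau/m}\le1/(16\sqrt r)$.

Let $\overline W$ be the operator $W$ with $\bar w_x$ in place of $w_x$. We have $\sum_z\lambda_z|w_x(z)-\bar w_x(z)|\le\|w_x\|^2_\lambda/(8\tau)\le1/8$. Minkowski's inequality gives $[(W-\overline W)f]_r\le[f]_r/8$.

Given $f$, the vector $((\widehat W_j-\overline W)f)(x)$ is an average of independent centered vectors. By symmetrization and (F1), its $L_r$ norm is at most
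$$\frac{2\sqrt r}m\Big\|\sum_i\bar w_x(Z_i)^2\|f(Z_i)\|_2^2\Big\|_{L_{r/2}}^{1/2}\le\frac{2\sqrt r}m\,[f]_r\,\|S\|_{L_{r/2}}^{1/2}\le\frac{[f]_r}8 .$$
The first inequality is Minkowski's, applied conditionally on the $Z_i$. Adding the two bounds proves the lemma. ∎

We now prove the theorem. The bounds on the dimension and the number of samples follow from the parameter choices.

**Step 1: Pointwise bounds.** Lemma 2 gives $[v_j]_r\le[v_{j-1}]_r/4+1/(16\sqrt r)$, so $[v_J]_r\le1/(12\sqrt r)$.

Let $h_j(x)=\sum_{j',i}v_j(x)_{j'i}\,h(Z_{j'i})$. This function depends only on the first $j$ batches, and $h_j=(W-\widehat W_j)h_{j-1}+\widehat W_jh$. Therefore
$$h-h_j=(h-Wh)+(W-\widehat W_j)(h-h_{j-1}).\tag{2}$$
By Lemmas 1 and 2, $[h-h_j]_r\le2\epsilon+[h-h_{j-1}]_r/4$. Since $h_0=0$, we obtain $[h-h_J]_r\le8\epsilon/3+4^{-J}\le4\epsilon$.

**Step 2: Uniform bounds.** For any random $f$, Jensen's inequality and $\nu_x\le e^\ell\pi$ give $\|Qf\|_\infty^r\le e^\ell\sum_z\pi_z|f(z)|^r$. By Markov's inequality,
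$$\mathbb P\big(\|Qf\|_\infty>e\,[f]_r\big)\le e^{\ell-r}\le\delta/4.\tag{3}$$
Outside the anchors, $\eta_h=(h-Qh)+Q(h-h_J)$. At the anchors, $\eta_h=0$. So $\|\eta_h\|_\infty\le\epsilon+4e\epsilon\le12\epsilon$ with probability at least $1-\delta/4$.

**Step 3: The noise.** Condition on the $Z_{ji}$. The coordinates of $\widehat\theta-\theta_h$ are independent and $(c_kt)^{-1/2}$-sub-Gaussian. They are all at most $\epsilon$ in absolute value, except with probability $2\bar de^{-t\epsilon^2/2}\le\delta/4$. This handles the anchors.

At every other arm, $\langle\psi,\widehat\theta-\theta_h\rangle=Q\Xi$, where
$$\Xi(x)=\sum_k(\widehat\theta-\theta_h)_k\sum_{(j,i):Z_{ji}=z_k}v_J(x)_{ji}.$$
By Cauchy–Schwarz on each inner sum, $\Xi(x)$ is conditionally $\|v_J(x)\|_2/\sqrt t$-sub-Gaussian. Then (F2) gives $[\Xi]_r\le\epsilon\sqrt{2r}\,[v_J]_r\le\epsilon/8$. By (3), $\|Q\Xi\|_\infty\le\epsilon$ except with probability $\delta/4$. A union bound completes the proof. ∎

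### B.3 Proof of Theorem 2

The idea is to compare the run on $h$ with a run on a random function whose law does not depend on $h$.

**Step 1: Two experiments.** Draw the $Z_{ji}$ as in Algorithm 1, but with $r=2$ and $m=\lceil1536\tau\rceil$. Given labels $Y_{ji}$, define $f_0=0$ and
$$f_j(x)=\big((W-\widehat W_j)f_{j-1}\big)(x)+\frac1m\sum_i\bar w_x(Z_{ji})Y_{ji}.$$
We generate the labels batch by batch, with fresh Gaussian noise, in one of two ways.

- Under $\mathbb P_h$, draw $Y_{ji}\sim\mathcal N(h(Z_{ji}),4^{-j})$. Then run the optimal algorithm on $h$, independently.
- Under $\mathbb P_\circ$, draw $Y_{ji}\sim\mathcal N(f_{j-1}(Z_{ji}),4^{-j})$. Then run the optimal algorithm on $f_J$.

The law $\pi_\circ$ of the output under $\mathbb P_\circ$ does not depend on $h$.

**Step 2: The approximation error.** Under $\mathbb P_h$, the function $h-f_j$ satisfies recursion (2) with an extra term $-2^{-j}\langle u_j,\xi\rangle$, where $\xi$ is the standardized label noise. Put $E_j=[h-f_j]_2$. Since $2\epsilon\le4\cdot2^{-j}$ for $j\le J$, Lemma 2 gives
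$$E_j\le2\epsilon+E_{j-1}/4+2^{-j}\le5\cdot2^{-j}+E_{j-1}/4 .$$
As $E_0\le1$, induction gives $E_j\le10\cdot2^{-j}$.

**Step 3: Change of measure.** Under $\mathbb P_h$, each $Z_{ji}$ is independent of $f_{j-1}$, and the pulled arms are independent of $f_J$. The chain rule yields
$$\mathrm{KL}(\mathbb P_h\|\mathbb P_\circ)\le\sum_{j=1}^J\frac{m\,4^jE_{j-1}^2}2+\frac{NE_J^2}2\le200Jm+50n .$$
The output lies in $\mathcal S_h$ with $\mathbb P_h$-probability at least $3/4$. By data processing, the divergence is at least $\frac34\log(1/\pi_\circ(\mathcal S_h))-\log2$. This holds for every $h$, so $\ell\le CnJ$. ∎

### B.4 Proof of Theorem 3

**Step 1: The class.** Put $\alpha=1/(144R)$. Let $\mathcal V$ be an $\alpha$-net of the unit sphere of $\mathbb R^L$ with $|\mathcal V|\le(3/\alpha)^L$. The arm set has $M$ blocks. Each block has a main arm for every $v\in\mathcal V$ and a probe arm for every $s\in\{\pm1\}^L$. This gives the bound on $\log K$.

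Each block has its own parameters $(\theta,u)$, and its rewards are
$$h(v)=8R\epsilon\langle v,\theta\rangle,\qquad h(s)=\epsilon u(s)/2 .$$
The parameters are constrained by
$$\|\theta\|_2\le1,\qquad\|u\|_\infty\le1,\qquad\|u-\alpha\langle\cdot,\theta\rangle\|_{L_2}\le\alpha^2,$$
where $L_2$ refers to the uniform distribution on probes. These constraints define a norm ball.

Every $\theta$ in the unit ball is feasible. To see this, let $u$ be $\alpha\langle\cdot,\theta\rangle$ clipped to $[-1,1]$, and use $(|y|-1)_+\le y^2/4$ and $\mathbb E\langle s,\theta\rangle^4\le3$.

**Step 2: An adaptive algorithm.** Averaging $\lceil4/\epsilon^2\rceil$ pulls of a probe gives an unbiased estimate $\widetilde u(s)$ of $u(s)$ with variance at most $1$. For uniform $s$, the product of two conditionally independent such estimates has mean $\|u\|_{L_2}^2$ and second moment at most $4$.

Apply median-of-means to $C\alpha^{-8}\log(2M)$ such products per block. With probability at least $7/8$, this estimates every $\|u\|^2_{L_2}$ within $\alpha^4$. Hence it estimates every $\|u\|_{L_2}$ within $\alpha^2$, and every $\|\theta\|_2$ within $2\alpha$. Select the block with the largest estimate.

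In that block, the vector $\widetilde u(s)s/\alpha$ has mean within $\alpha$ of $\theta$, by Bessel's inequality. Its second moment is at most $2L/\alpha^2$. The average $\widehat\theta$ of $\lceil16L\alpha^{-4}\rceil$ fresh copies is therefore within $2\alpha$ of $\theta$ with probability at least $7/8$. Output the main arm maximizing $\langle v,\widehat\theta\rangle$.

Let $b$ be the largest $\|\theta\|_2$ among the blocks. On both events, the output has reward at least $8R\epsilon(b-9\alpha)=8R\epsilon b-\epsilon/2$. Since $\max h\le8R\epsilon b+\epsilon/2$, the output is $\epsilon$-optimal. This proves the bound on $n$.

**Step 3: Packing.** The unit ball of $\mathbb R^L$ contains $2^L$ points at mutual distance at least $1/2$. Choosing one in each block gives $2^{ML}$ functions of $\mathcal F$. In the sup norm, they are $3R\epsilon$-separated and bounded by $8R\epsilon$.

Some realization of $\psi$ approximates at least half of them within $R\epsilon$. The approximants are $R\epsilon$-separated and lie in a ball of radius $9R\epsilon$ in a normed space of dimension at most $d$. Comparing volumes gives $2^{ML-1}\le19^d$. ∎

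## C Omitted proofs for Section 4

**Lemma 3.** Let $\Phi$ map $\mathcal X$ into a Hilbert space. Suppose every $\Phi(x)$ is within $\rho_0>0$ of a subspace $U$ of dimension $k\ge0$. Let $d\ge\max\{1,64k\}$, and let $V$ be the span of $d$ independent centered Gaussian processes with covariance $\langle\Phi(x),\Phi(x')\rangle$. With probability at least $1-e^{-d/10}$, every $h=\langle\Phi,\theta\rangle$ with $\|\theta\|\le1$ satisfies
$$\operatorname{dist}_\infty(h,V)\le\rho:=8\rho_0\sqrt{2\log(2K)/d}.$$

*Proof.* We may assume that the space is $\mathbb R^D$ and that the processes are the coordinates of $G\Phi$, with $G$ as in (F3). Let $T$ be the convex hull of $\pm\Phi(\mathcal X)$, and let $\Omega=\{y/\rho:y\in T,\ \|y\|_2=\rho\}$. Suppose $\Omega$ is nonempty. Splitting each vector along $U$ and $U^\perp$ gives
$$\mathbb E\max_{y\in\Omega}\langle\xi,y\rangle\le\sqrt k+\frac{\rho_0\sqrt{2\log(2K)}}\rho\le\frac{\sqrt d}4 .$$
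The function $G\mapsto\min_{y\in\Omega}\|Gy\|_2$ is $1$-Lipschitz. By (F3) and Gaussian concentration, it vanishes with probability at most $\exp(-(2^{-1/2}-1/4)^2d/2)\le e^{-d/10}$.

Outside this event, or if $\Omega$ is empty, rescaling shows that every vector of $T\cap\ker G$ has norm below $\rho$. By duality,
$$\operatorname{dist}_\infty(h,V)=\max\Big\{\sum_xb_xh(x):\|b\|_1\le1,\ b\perp V\Big\}.$$
For each such $b$, the vector $y=\sum_xb_x\Phi(x)$ lies in $T\cap\ker G$. Hence $\sum_xb_xh(x)=\langle y,\theta\rangle\le\rho$. ∎

### C.1 Proof of Theorem 4

Write $\mathcal K(x,x')=\langle\Phi(x),\Phi(x')\rangle$ with $\Phi(x)\in\mathbb R^K$. Let $\Sigma=\sum_x\lambda_x\Phi(x)\Phi(x)^\top$, with $\lambda$ from Lemma 1. If $\theta^\top(I+16N\Sigma)\theta\le1$, then part 1 of that lemma applies to $\langle\Phi,\theta\rangle$. Therefore
$$\|\Phi(x)\|^2_{(I+16N\Sigma)^{-1}}\le4\epsilon^2\quad\text{for all }x.\tag{4}$$
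Let $U$ be the span of the eigenvectors of $\Sigma$ with eigenvalue at least $1/(16N)$. By (4), $\operatorname{dist}(\Phi(x),U)^2\le8\epsilon^2$. Averaging (4) over $\lambda$ gives
$$\frac{\dim U}{32N}\le\operatorname{tr}\big(\Sigma(I+16N\Sigma)^{-1}\big)\le4\epsilon^2,$$
so $\dim U\le128n$. Lemma 3 and (1) prove part 1.

For part 2, use the Mercer feature map $\Phi(x)=(\sqrt{\mu_j}\phi_j(x))_j$, and let $U$ be spanned by its first $\lfloor d/64\rfloor$ coordinates. Then $\rho_0=O(d^{(1-\beta)/2})$, and Lemma 3 and (1) apply again. ∎

### C.2 Proof of Proposition 1

Take $K$ equally spaced points on the circle, with the uniform measure. Use the eigenfunctions $1$, $\sqrt2\cos jx$ and $\sqrt2\sin jx$ for $1\le j<K/2$. Give frequency $j$ an eigenvalue proportional to $(1+j)^{-\beta}$, normalized so that $\mathcal K(x,x)=1$.

The Fejér kernel $F(x)=\sum_{|j|<k}(1-|j|/k)e^{ijx}$ is nonnegative and has mean $1$. Let
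$$f(x)=F(x)\cos(2kx)=\sum_{|j|<k}(1-|j|/k)\cos((2k+j)x).$$
Then $\|f\|_{L_1}\le1$ and $\|f\|^2_{L_2}\ge k/4$. All frequencies of $f$ lie in $(k,3k)$. So $f$ is orthogonal to the span $V$ of the first $2k+1$ eigenfunctions, and its RKHS norm satisfies $\|f\|_{\mathcal H}\le C_\beta k^{\beta/2}\|f\|_{L_2}$. For $h=f/\|f\|_{\mathcal H}$,
$$\operatorname{dist}_\infty(h,V)\ge\frac{\langle h,f\rangle_{L_2}}{\|f\|_{L_1}}\ge c_\beta k^{(1-\beta)/2}.$$
Now apply (1). ∎

## D Omitted proofs for Section 5

Put $\kappa=1/2-\sigma=\min\{1/p,1/q\}$.

**Lemma 4.** For every $\ell_p$ class and every integer $k\ge1$, some subspace of dimension at most $k$ is within $13(\log(2K)/k)^\kappa$ of every function in the class, in the sup norm.

*Proof.* If $\kappa=0$ or $k\le\log(2K)$, take the zero subspace. Otherwise put $T=\log(k/\log(2K))>0$. We approximate the $\ell_p$–$\ell_q$ pairing by a Hilbert inner product.

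The kernel $e^{-\sigma|u-u'|}$ is positive semidefinite on $\mathbb R$, so it equals $\langle\chi(u),\chi(u')\rangle$ for some unit vectors $\chi(u)$. For $\|y\|_{1/\kappa}\le1$ and $\|z\|_{1/(1-\kappa)}\le1$, put $s_i=|y_i|^{1/\kappa}$ and $t_i=|z_i|^{1/(1-\kappa)}$. Define
$$P(y)=\bigoplus_i\operatorname{sgn}(y_i)\sqrt{s_i}\,\chi(T+\log s_i),\qquad P'(z)=\bigoplus_i\operatorname{sgn}(z_i)\sqrt{t_i}\,\chi(\log t_i),$$
where zero coordinates contribute zero. Both vectors have norm at most $1$.

With $u_i=\log(t_i/s_i)$, we have $|y_iz_i|=\sqrt{s_it_i}\,e^{\sigma u_i}=t_ie^{-\kappa u_i}$. The $i$-th term of $e^{\sigma T}\langle P(y),P'(z)\rangle$ is
$$\operatorname{sgn}(y_iz_i)\sqrt{s_it_i}\,e^{\sigma(T-|u_i-T|)}.$$
It equals $y_iz_i$ if $u_i\le T$, and lies between $0$ and $y_iz_i$ otherwise. Thus
$$\big|\langle y,z\rangle-e^{\sigma T}\langle P(y),P'(z)\rangle\big|\le\sum_{i:u_i>T}t_ie^{-\kappa u_i}\le e^{-\kappa T}.$$

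Take $(y,z)=(\theta,\Phi(x))$ if $p\ge2$, and $(y,z)=(\Phi(x),\theta)$ otherwise. Apply Lemma 3 to the resulting Hilbert features, with $U=\{0\}$, $\rho_0=1$ and $k$ processes. With positive probability, the total error is at most $e^{-\kappa T}+12e^{\sigma T}e^{-T/2}=13e^{-\kappa T}$. ∎

### D.1 Proof of Theorem 5

**Step 1: Upper bound.** In this step, constants may depend on $a,p,C_0$. Fix $\epsilon$, take $W$ from Lemma 1, and let $k=\lceil C_1\epsilon^{-1/a}\log(2K)\rceil$. Choose $C_1\ge1$ so that $k\ge576\tau\log(2K)$. We obtain two subspaces of dimension at most $k$.

- Apply Lemma 3 to the features $w_x\in L_2(\lambda)$, with $U=\{0\}$. This gives $V_0$ with $\operatorname{dist}_\infty(Wf,V_0)\le\|f\|_\infty/2$ for every $f$.
- The class $(I-W)\mathcal F$ has features $(I-W)\Phi$, whose $\ell_q$ norms are at most $2\epsilon$ by Lemma 1. Lemma 4 gives $V_1$ within $\eta=26\epsilon^{1+\kappa/a}$ of every function in this class.

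Set $U_0=\{0\}$ and $U_{j+1}=WU_j+V_0+V_1$, so that $\dim U_j\le2kj$. For $h\in\mathcal F$ and $f\in U_j$, write
$$h=Wf+W(h-f)+(I-W)h.$$
This shows that $\operatorname{dist}_\infty(h,U_{j+1})\le\operatorname{dist}_\infty(h,U_j)/2+\eta$. Hence $\operatorname{dist}_\infty(h,U_j)\le2^{-j}+2\eta$.

Take $j=\lceil(1+\kappa/a)\log_2(1/\epsilon)\rceil$, and use a basis of $U_j$ as the embedding. By (1),
$$d\le C\epsilon^{-1/a}\log(2K)\log(1/\epsilon),\qquad\gamma\le C\epsilon^{1-\sigma/a}\sqrt{\log(2K)\log(1/\epsilon)} .$$
Choosing $\epsilon$ so that the second bound meets the target accuracy proves part 1.

**Step 2: Lower bound.** Take one arm with feature zero, together with blocks of $M$ arms for $M=2,4,\dots,2^I$. Then $K=2^{I+1}-1$. Each block uses its own $M$ coordinates. Let $H_1,\dots,H_M$ be the rows of a symmetric Hadamard matrix. Give arm $i$ of the block the feature $M^{-a}e_i$ if $p\ge2$, and $M^{-a-1/q}H_i$ if $p<2$. In both cases its $\ell_q$ norm is $M^{-a}$.

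Because of the zero arm, discarding the blocks with $M^{-a}\le\epsilon/2$ lowers the optimal reward by at most $\epsilon/2$. Only $O((2/\epsilon)^{1/a})$ arms remain. Median elimination [19] finds an $\epsilon/2$-optimal arm among $K'$ arms, with probability $3/4$, using $O(K'/\epsilon^2)$ pulls. Hence $n(\epsilon)\le C_a\epsilon^{-1/a}$.

On a block of size $M$, the class contains every function $M^{-a-\kappa}H_i$. To obtain it, take $\theta=M^{-1/p}H_i$ if $p\ge2$, and $\theta=e_i$ if $p<2$. Given $d\le K/4$, choose the block with $2d\le M<4d$. By (F4), every $d$-dimensional embedding has $\widetilde\gamma\ge(4d)^{-a-\kappa}/\sqrt2$. By (1),
$$\gamma\ge c_a\,d^{1/2-\kappa-a}=c_a\,d^{\sigma-a}.$$
This proves part 2. ∎
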